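# On the Worst-Case Coverage and the Optimality of Sure Inference Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inferential sequence, in the sense of de Miranda and Morettin, consists of an unbiased estimator, a non-negative unbiased estimator of its variance, another of the variance of that estimator, and so on. It yields a distribution-free interval whose radius is a nested square root of depth $m$, in which only the $m$-th variance must be known. For a common multiplier $\lambda\ge1$, the known bound on the error probability is $m/\lambda^2$. We prove that the worst error probability over all inferential sequences is at most $1.027/\lambda^2$ at every depth. It equals $1/\lambda^2$ if $m\le4$ or $\lambda\le10/3$, and it exceeds $1/\lambda^2$ if $m\ge5$ and $\lambda$ is large. At confidence levels of at least $1/2$, a uniformly shortest non-randomized symmetric interval, with radius depending on the same quantities, exists if and only if $m\le3$. Infinite depth gives intervals, computable from the data alone, for integrals of bounded functions against the intensity of a non-internally correlated point process.

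**keywords.** Chebyshev's inequality, inferential sequences, non-internally correlated point processes, shortest confidence intervals, sure inference.

## 1. Introduction

This article is concerned with the price paid in Chebyshev's inequality when the variance has to be estimated. The question arises in the wavelet estimation of point process intensities by de Miranda and Morettin (2006); see also de Miranda (2005) and de Miranda and Morettin (2011).

Their method, called sure inference, starts from an unbiased estimator $X$ of $x$ with variance $V_1$. It uses non-negative unbiased estimators $\hat V_k$ of $V_k$, where $V_{k+1}=\mathrm{Var}\,\hat V_k$. For positive multipliers $\lambda_1,\dots,\lambda_m$, let

$$L_m=\lambda_1\sqrt{\hat V_1+\lambda_2\sqrt{\cdots+\lambda_{m-1}\sqrt{\hat V_{m-1}+\lambda_m\sqrt{V_m}}}}. \tag{1}$$

Theorem 3.2 of de Miranda and Morettin (2006) states that

$$P\{|X-x|>L_m\}\le\sum_{k=1}^m\lambda_k^{-2}. \tag{2}$$

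Depth is what reduces the influence of the unknown $V_m$, but (2) charges for every level. With all multipliers equal to 3, it guarantees coverage $8/9$ at depth one, $5/9$ at depth four, and nothing from depth nine on. We know of no earlier improvement of (2).

Related results need more structure. Saw et al. (1984) and Stellato et al. (2017) give Chebyshev inequalities with sample moments, for a future observation of an i.i.d. sequence. Empirical Bernstein bounds rest on exponential concentration; see Maurer and Pontil (2009) and, for Poisson processes, Reynaud-Bouret and Rivoirard (2010). Kandiros et al. (2024) justify Chebyshev intervals with an estimated variance bound asymptotically. Recursions through moments of orders $2^k$ also appear in Lattimore and Hutter (2012) and Zhou and Gu (2022).

We determine how far (2) can be improved under its own hypotheses. Let $\Lambda$ be the smallest, over $j\le m$, of the geometric means of $\lambda_1,\dots,\lambda_j$ with weights proportional to $2^{-k}$. The worst error probability $\alpha_m$ satisfies

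$$\frac1{1+\Lambda^2}\le\alpha_m\le\frac{1.027}{\Lambda^2}.$$

The constant $1.027$ can be replaced by 1, for all multipliers, if and only if $m\le4$. For equal multipliers $1\le\lambda\le10/3$, we have $\alpha_m=\lambda^{-2}$ at every depth. In particular, the multiplier 3 always gives coverage at least $8/9$.

We also show that the form (1) is nearly the best possible. Consider any non-randomized confidence set based on the same quantities, with level $1-\delta$ for all inferential sequences. At every data point, our interval with equal multipliers is at most $1.027/(1-\delta)$ times as long.

The approach is to condition on the single event that the interval fails, instead of excluding one bad event per level. On that event, a lower bound passes outwards through the square roots: first for the minimum, then for the geometric mean, the mean of order $1/2$, and the arithmetic mean. This chain has four members, which explains the critical depth.

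Section 2 fixes the notation, and Section 3 proves the inequalities that form the chain. Section 4 treats the worst-case coverage and Section 5 the shortest intervals. Section 6 applies the results to point processes, and Section 7 contains some final remarks.

## 2. Background

### 2.1. Notation.

We write $\chi_B$ for the indicator of $B$, $\log^+z=\max\{\log z,0\}$ and $\log^-z=\max\{-\log z,0\}$. Expectation and variance conditional on an event $F$ are denoted by $E_F$ and $\mathrm{Var}_F$. Throughout,

$$C=e^{1/(14e)}<1.027,\qquad \nu(\pi)=\sqrt{(1-\pi)/\pi}\quad(0<\pi\le1).$$

### 2.2. Inferential Sequences.

**Definition 2.1.** (de Miranda and Morettin, 2006.) *An inferential sequence for $x\in\mathbb R$ consists of a random variable $X$, positive numbers $V_k$ and non-negative random variables $\hat V_k$, $k\ge1$, such that*

$$EX=x,\qquad \mathrm{Var}\,X=V_1,\qquad E\hat V_k=V_k,\qquad \mathrm{Var}\,\hat V_k=V_{k+1}.$$

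Nothing else is assumed about the joint distribution. Formula (1) can be written as

$$W_m=V_m,\qquad W_k=\hat V_k+\lambda_{k+1}\sqrt{W_{k+1}},\qquad L_m=\lambda_1\sqrt{W_1}.$$

Let $\alpha_m(\lambda_1,\dots,\lambda_m)$ be the supremum of $P\{|X-x|>L_m\}$ over all inferential sequences. We write $\alpha_m(\lambda)$ when all multipliers equal $\lambda$. Put

$$G_j=\Big(\prod_{k=1}^j\lambda_k^{2^{-k}}\Big)^{1/(1-2^{-j})},\qquad \Lambda=\min_{1\le j\le m}G_j.$$

Thus $\Lambda\ge\min_k\lambda_k$, and $\Lambda=\lambda$ for equal multipliers.

### 2.3. Conditioning on an Event.

Let $Y$ be square integrable and $P(F)=\pi\in(0,1)$. Decomposing the variance over $F$ and its complement gives

$$\mathrm{Var}\,Y\ge\pi\,\mathrm{Var}_FY+\frac{\pi}{1-\pi}(E_FY-EY)^2. \tag{3}$$

In particular,

$$|E_FY-EY|\le\nu(\pi)\sqrt{\mathrm{Var}\,Y}, \tag{4}$$

which also holds for $\pi=1$. This is the classical inequality behind Cantelli's bound.

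## 3. Inequalities for Nested Square Roots

We will repeatedly use the following fact. If $d\le1$ and $c,z>0$, then

$$1-d+cz\ge\min\{1,c\}\,(1-d+z). \tag{5}$$

The first proposition is proved by pointwise comparison with a quadratic, the standard device in moment problems (see Vandenberghe et al., 2007).

**Proposition 3.1.** *Let $d$ be a $[0,1]$-valued random variable and let $u>0$ satisfy $Ed^2\le u^2$. Let $\rho$ be a positive random variable, bounded and bounded away from zero, and put $r=1-d+u\rho$. Then*

(i) $E\log r\ge-E\log^-\rho$;

(ii) $E\sqrt r\ge\min\{1,\exp(\tfrac12E\log\rho)\}$;

(iii) $Er\ge\min\{1,E\rho\}$.

**Proof** (i) By (5), $r\ge\min\{1,\rho\}(1-d+u)$, so it is enough to show that $E\log(1-d+u)\ge0$. This is clear if $u\ge1$. For $u<1$, let

$$f(d)=\log(1-d+u)+\frac{d^2-u^2}{2u}.$$

Then $f(u)=0$ and

$$f'(d)=\frac{(d-u)(1-d)}{u(1-d+u)}.$$

Hence $f\ge0$ on $[0,1]$, and we take expectations.

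(ii) By (5) with $c=\exp E\log\rho$, we may assume that $E\log\rho=0$. If $u\ge1$, then $r\ge\rho$ and Jensen's inequality applies. For $u<1$ it suffices to prove that

$$H(d,\rho)=\sqrt{1-d+u\rho}-1-\frac u2\log\rho+\frac{d^2-u^2}{4u}\ge0$$

for all numbers $d\in[0,1]$ and $\rho>0$.

Fix $d$. As $\rho$ tends to $0$ or to $\infty$, $H$ tends to $\infty$. Its minimum is therefore attained where $\partial H/\partial\rho=0$, that is, where $\rho^2=1-d+u\rho$. At such a point $\rho(\rho-u)=1-d\ge0$, so $\rho\ge u$, and $H$ equals

$$h(\rho)=\rho-1-\frac u2\log\rho+\frac{(1+u\rho-\rho^2)^2-u^2}{4u}.$$

Now $h(1)=0$ and

$$h'(\rho)=\frac{(2\rho-u)(\rho-u)(\rho^2-1)}{2u\rho}.$$

Thus $h$ decreases on $[u,1]$ and increases on $[1,\infty)$, so $h\ge0$ on $[u,\infty)$.

(iii) Since $Ed\le u$, we have $Er\ge(1-Ed)+Ed\,E\rho$, a convex combination of $1$ and $E\rho$. ■

For the rest of this section, let $d_1,\dots,d_{m-1}$ be $[0,1]$-valued random variables, and let $u_k>0$ satisfy $Ed_k^2\le u_k^2$. The next result controls arbitrarily many inner levels at a fixed cost.

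**Proposition 3.2.** *Let $s_m=1$ and $s_k=1-d_k+u_k\sqrt{s_{k+1}}$. Then $E\log s_k\ge-1/(2e)$ for all $k$, and $E\log s_k\ge0$ for $k\ge m-1$.*

**Proof** Where $d_k>0$, the number $s_k$ is a convex combination of $1$ and $u_k\sqrt{s_{k+1}}/d_k$. Where $d_k=0$, we have $s_k\ge1$. In both cases, with $\log^+0=0$,

$$\log^-s_k\le\log^+(d_k/u_k)+\tfrac12\log^-s_{k+1}.$$

Since $\log^+z\le z^2/(2e)$, the numbers $a_k=E\log^-s_k$ satisfy $a_k\le1/(2e)+a_{k+1}/2$. As $a_m=0$, all of them are at most $1/e$. Proposition 3.1(i) gives $E\log s_k\ge-a_{k+1}/2$ for $k<m$, and both claims follow. ■

**Proposition 3.3.** *Let $\kappa_2,\dots,\kappa_m>0$ and define*

$$r_m=1,\qquad r_k=1-d_k+\kappa_{k+1}u_k\sqrt{r_{k+1}}. \tag{6}$$

*Put $Q_j=\prod_{k=2}^j\kappa_k^{2^{2-k}}$, with $Q_1=1$. Let $\theta=1$ if $m\le4$, and $\theta=e^{-1/(8e)}$ otherwise. Then*

(i) $Er_1\ge\min\{Q_1,Q_2,\theta Q_3,\dots,\theta Q_m\}$, *where only indices $j\le m$ occur;*

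(ii) *if $m\ge3$ and all $\kappa_k\ge1$, then* $E\sqrt{r_2}\ge\theta$.

**Proof** The case $m=1$ is trivial, and $m=2$ follows from Proposition 3.1(iii). Let $m\ge3$. Put $\gamma_m=1$ and $\gamma_k=\min\{1,\kappa_{k+1}\sqrt{\gamma_{k+1}}\}$. By (5) and backward induction, $r_k\ge\gamma_ks_k$. Proposition 3.2 then gives

$$E\log r_3\ge\log\gamma_3+4\log\theta.$$

By Proposition 3.1(ii) with $\rho=\kappa_3\sqrt{r_3}$,

$$E\sqrt{r_2}\ge\min\{1,\theta\kappa_3^{1/2}\gamma_3^{1/4}\},$$

which proves (ii). By Proposition 3.1(iii) with $\rho=\kappa_2\sqrt{r_2}$,

$$Er_1\ge\min\{1,\kappa_2,\theta\kappa_2\kappa_3^{1/2}\gamma_3^{1/4}\}.$$

Finally, $\gamma_3=\min\{1,\kappa_4,\kappa_4\kappa_5^{1/2},\dots\}$, so $\kappa_2\kappa_3^{1/2}\gamma_3^{1/4}=\min_{3\le j\le m}Q_j$. ■

## 4. The Worst-Case Coverage

### 4.1. Upper Bounds.

**Theorem 4.1.** (Sure inference without the union bound.) *For every $m$ and all positive multipliers,*

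$$\alpha_m(\lambda_1,\dots,\lambda_m)\le C/\Lambda^2.$$

*If $m\le4$, then $C$ may be replaced by 1.*

**Proof** Fix an inferential sequence. Let $F=\{|X-x|>L_m\}$, and suppose that $\pi=P(F)>0$. Then

$$V_1\ge\pi E_F(X-x)^2>\pi\lambda_1^2E_FW_1. \tag{7}$$

Set

$$d_k=\max\Big\{1-\frac{\hat V_k}{V_k},0\Big\},\qquad u_k=\frac{\sqrt{V_{k+1}/\pi}}{V_k},\qquad \kappa_k=\lambda_k\sqrt\pi.$$

Non-negativity of $\hat V_k$ gives $d_k\le1$. Also $\pi E_Fd_k^2\le V_{k+1}/V_k^2$, that is, $E_Fd_k^2\le u_k^2$. Section 3 therefore applies to the conditional law given $F$.

With $r_k$ as in (6), backward induction gives $W_k\ge V_kr_k$. So (7) yields $\kappa_1^2E_Fr_1<1$. Observe that

$$\kappa_1^2Q_j=(\pi G_j^2)^{2-2^{1-j}}.$$

By Proposition 3.3(i), either this quantity is less than $1$ for some $j\le2$, or it is less than $1/\theta$ for some $j\ge3$. In the second case the exponent is at least $7/4$. In both cases $\pi\Lambda^2<\theta^{-4/7}$. The right side equals $1$ for $m\le4$ and $C$ otherwise. ■

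**Theorem 4.2.** (Moderate multipliers.) *If $1\le\lambda\le10/3$, then $\alpha_m(\lambda)\le\lambda^{-2}$ for every $m$.*

**Proof** We may assume $m\ge5$. Keep the preceding notation, and suppose that $\pi>\lambda^{-2}\ge0.09$. All $\kappa_k$ then exceed 1, so Proposition 3.3(ii) gives $E_F\sqrt{W_2}\ge\theta\sqrt{V_2}$. Together with (4) for $Y=\hat V_1$, this yields

$$E_FW_1\ge V_1+\big(\lambda\theta-\nu(\pi)\big)\sqrt{V_2}.$$

Now $\nu(\pi)^2<0.91\lambda^2$, while $\theta^2=e^{-1/(4e)}>0.912$. Hence $E_FW_1\ge V_1$, which contradicts (7). ■

### 4.2. Lower Bounds.

All the examples in this section and the next come from one construction.

**Proposition 4.1.** *Let $0<\pi<1$. Let $d_1,\dots,d_{m-1}$ be $[0,1]$-valued random variables with positive means on a finite probability space. Define $t_k>0$ and $R_k$ by*

$$t_k^2=\pi Ed_k^2+\frac{\pi^2}{1-\pi}(Ed_k)^2,\qquad R_m=1,\qquad R_k=1-d_k+\lambda_{k+1}t_k\sqrt{R_{k+1}}.$$

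*If $\pi\lambda_1^2ER_1<1$, then $\alpha_n(\lambda_1,\dots,\lambda_n)\ge\pi$ for every $n\ge m$ and all positive $\lambda_{m+1},\dots,\lambda_n$.*

**Proof** Let $F$ be a copy of the given space, with total mass $\pi$, and add one point of mass $1-\pi$. The expectations in the statement become $E_F$. Adjoin an independent symmetric sign $\xi$, and choose any $V_1>0$ and $0<\eta\le1$.

For $k<m$, put $V_{k+1}=t_k^2V_k^2$ and

$$\hat V_k=V_k(1-d_k)\ \text{ on }F,\qquad \hat V_k=V_k\Big(1+\frac{\pi E_Fd_k}{1-\pi}\Big)\ \text{ off }F.$$

For $k\ge m$, put $V_{k+1}=\eta^2V_k^2$ and $\hat V_k=V_k(1+\eta\xi)$. Finally, let $X=x$ off $F$, and

$$X=x+\xi\sqrt{\frac{V_1R_1}{\pi E_FR_1}}\quad\text{on }F.$$

Computing means and variances shows that this is an inferential sequence for $x$.

At depth $m$ we have $W_k=V_kR_k$ on $F$. The hypothesis therefore says that $|X-x|>L_m$ throughout $F$. For $n>m$, we have $L_n\to L_m$ as $\eta\to0$. Since the space is finite, the strict inequality holds for $L_n$ when $\eta$ is small. ■

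The examples that locate the critical depths are small perturbations of $d_k\equiv1$.

**Proposition 4.2.** *Suppose that $m=5$ and $\delta=0$, or that $m=4$ and $0<\delta<1$. There are variables $d_k$ as in Proposition 4.1 for which the recursion*

$$R_m=1,\qquad R_k=1-d_k+w_k\sqrt{R_{k+1}},\qquad w_k=\sqrt{(1-\delta)Ed_k^2+\delta(Ed_k)^2},$$

*gives $ER_1<1$.*

**Proof** Take $d_k=1-h_k\chi_B$, where $P(B)=\varepsilon$, $h_1=0$ and $h_k\in[0,1]$. As $\varepsilon\to0$,

$$w_k=1-\varepsilon\Big(h_k-\frac{1-\delta}{2}h_k^2\Big)+O(\varepsilon^2).$$

Off $B$ we have $R_1=\prod_kw_k^{2^{1-k}}$. On $B$ we have $R_k=h_k+w_k\sqrt{R_{k+1}}$. Hence $ER_1=1+\varepsilon D+O(\varepsilon^2)$, where

$$D=\sqrt{h_2+\sqrt{\cdots+\sqrt{h_{m-1}+1}}}-1-\sum_{k=2}^{m-1}2^{1-k}\Big(h_k-\frac{1-\delta}2h_k^2\Big).$$

It suffices to make $D$ negative.

For $m=5$ and $\delta=0$, take $h_2=h_3=6/25$ and $h_4=11/25$. Each of the three square roots equals $6/5$, and

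$$D=0.2-0.1056-0.0528-0.0429=-0.0013.$$

For $m=4$ and $\delta>0$, take $h_2=h$ and $h_3=2h$. Then

$$\sqrt{h+\sqrt{1+2h}}=1+h-\tfrac34h^2+O(h^3),$$

and the sum in $D$ equals $h-\frac34(1-\delta)h^2$. Thus $D=-\frac34\delta h^2+O(h^3)$, which is negative for small $h>0$. ■

**Theorem 4.3.** (Sharpness and the critical depth.)

(i) *For every $m$ and all positive multipliers, $\alpha_m(\lambda_1,\dots,\lambda_m)\ge1/(1+\Lambda^2)$.*

(ii) *Let $\lambda\ge1$. If $m\le4$ or $\lambda\le10/3$, then $\alpha_m(\lambda)=\lambda^{-2}$.*

(iii) *There are constants $a>1$ and $\lambda_0$ such that $\alpha_m(\lambda)\ge a\lambda^{-2}$ for all $m\ge5$ and $\lambda\ge\lambda_0$.*

**Proof** (i) Choose $j$ with $G_j=\Lambda$. Apply Proposition 4.1 at depth $j$, with $d_k\equiv1$ and $\pi=1/(1+\Lambda^2)$. Then $t_k=1/\Lambda$ and

$$R_1=\prod_{k=2}^j(\lambda_k/\Lambda)^{2^{2-k}}=(\Lambda/\lambda_1)^2.$$

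So $\pi\lambda_1^2R_1=\pi\Lambda^2<1$.

(ii) Proposition 4.1 at depth one applies to every $\pi<\lambda^{-2}$. The reverse inequality is given by Theorems 4.1 and 4.2.

(iii) Take the variables of Proposition 4.2 for $m=5$ and $\delta=0$. In Proposition 4.1, let $\pi=a/\lambda^2$. Then

$$\lambda^2t_k^2=aEd_k^2+\frac{a\pi}{1-\pi}(Ed_k)^2.$$

Thus $\pi\lambda^2ER_1=aER_1$ extends to a continuous function of $(a,\pi)$ whose value at $(1,0)$ is less than 1. It remains less than 1 for some fixed $a>1$ and all small $\pi$. ■

## 5. Shortest Sure Intervals

We now allow any function of the quantities that appear in (1). Fix $0<\delta<1$ and write $\mathbf V=(\hat V_1,\dots,\hat V_{m-1},V_m)$.

**Definition 5.1.** *A sure radius of depth $m$ and level $1-\delta$ is a Borel function $\Phi:[0,\infty)^{m-1}\times(0,\infty)\to[0,\infty]$ such that $P\{|X-x|>\Phi(\mathbf V)\}\le\delta$ for every inferential sequence.*

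Put $\nu=\nu(\delta)$. Let $\Phi_*$ be the function (1) with multipliers $(\delta^{-1/2},\nu,\dots,\nu)$. Let $\Phi_C$ be the function (1) with all multipliers equal to $\sqrt{C/\delta}$.

**Theorem 5.1.** (Pointwise optimality.)

(i) *$\Phi_*$ is the pointwise infimum of all sure radii.*

(ii) *Let $S(z,v)\subset\mathbb R$ be any non-randomized rule such that $P\{x\in S(X,\mathbf V)\}\ge1-\delta$ for every $x$ and every inferential sequence for $x$. Then $S(z,v)$ contains the open interval with centre $z$ and radius $\sqrt{1-\delta}\,\Phi_*(v)$.*

(iii) *$\Phi_C$ is a sure radius, and $\Phi_C\le C(1-\delta)^{-1/2}\Phi_*$.*

**Proof** (i) Fix $v=(v_1,\dots,v_m)$ and $\pi\in(\delta,1)$. Define

$$V_m=v_m,\qquad V_k=v_k+\nu(\pi)\sqrt{V_{k+1}}.$$

Use the construction in the proof of Proposition 4.1 with this $V_1$ and the constants $d_k=1-v_k/V_k$. Since $t_k=d_k/\nu(\pi)=\sqrt{V_{k+1}}/V_k$, it reproduces $V_1,\dots,V_m$.

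On $F$ we have $\mathbf V=v$ and $|X-x|=\sqrt{V_1/\pi}$. Since $P(F)>\delta$, every sure radius satisfies $\Phi(v)\ge\sqrt{V_1/\pi}$. Letting $\pi\downarrow\delta$ gives $\Phi(v)\ge\Phi_*(v)$.

Conversely, let $\Phi$ equal $\Phi_*(v)$ at $v$ and $\infty$ elsewhere. Suppose that its failure event has probability greater than $\delta$ for some inferential sequence. On that event $\mathbf V=v$. So $V_m=v_m$, and (4) gives $V_k\le v_k+\nu\sqrt{V_{k+1}}$ for $k<m$. It follows that $\Phi_*(v)\ge\sqrt{V_1/\delta}$, which contradicts Chebyshev's inequality. Hence $\Phi$ is a sure radius.

(ii) Let $|x-z|<\sqrt{1-\delta}\,\Phi_*(v)$. In the construction of (i), we have $|x-z|\le\nu(\pi)\sqrt{V_1}$ when $\pi$ is close to $\delta$. Redefine $X$ by

$$X=z\ \text{ on }F,\qquad X=x+\frac{\pi(x-z)}{1-\pi}+c\,\xi\ \text{ off }F.$$

Its mean is $x$. Its variance is $(x-z)^2/\nu(\pi)^2+(1-\pi)c^2$, which equals $V_1$ for a suitable $c\ge0$. The data equal $(z,v)$ with probability greater than $\delta$, so $x\in S(z,v)$.

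(iii) The first claim follows from Theorem 4.1. In passing from $\Phi_*$ to $\Phi_C$, the inner multipliers are multiplied by $q=\sqrt{C/(1-\delta)}>1$. By backward induction, each $\sqrt{W_k}$ grows by a factor of at most $q$. The outer multiplier grows by $\sqrt C$. ■

By (i), a sure radius that is everywhere smallest exists exactly when $\Phi_*$ is itself a sure radius.

**Theorem 5.2.** (Uniformly shortest intervals.) *If $m\le3$ and $\delta\le1/2$, then $\Phi_*$ is a sure radius. If $m\ge4$, it is not a sure radius for any $\delta\in(0,1)$. Thus, for $\delta\le1/2$, an everywhere smallest sure radius exists if and only if $m\le3$.*

**Proof** The case $m=1$ is Chebyshev's inequality. Let $m\in\{2,3\}$, and suppose that the failure event $F$ of $\Phi_*$ has probability $\pi>\delta$. It suffices to show that

$$E_F\sqrt{W_2}\ge\sqrt{V_2}. \tag{8}$$

Indeed, (4) and (8) give $E_FW_1\ge V_1$, which contradicts (7).

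For $m=2$, (8) is an equality. For $m=3$, put

$$Y=\hat V_2/V_2,\qquad u=\nu\sqrt{V_3}/V_2,\qquad c=1-E_FY.$$

The right side of (3) decreases when its coefficients are evaluated at $\delta$ instead of $\pi$. Hence $(1-\delta)\mathrm{Var}_FY+c^2\le u^2$; this also holds if $\pi=1$. In particular $c\le u$, and

$$(1-\delta)\mathrm{Var}_FY\le u^2-c^2\le2u(u-c).$$

The map $y\mapsto\sqrt{y+u}$ has Lipschitz constant $1/(2\sqrt u)$ on $[0,\infty)$. Since $\delta\le1/2$,

$$\mathrm{Var}_F\sqrt{Y+u}\le\frac{\mathrm{Var}_FY}{4u}\le u-c.$$

Therefore

$$\big(E_F\sqrt{Y+u}\big)^2=1-c+u-\mathrm{Var}_F\sqrt{Y+u}\ge1,$$

which is (8).

Now let $m\ge4$, and take the variables of Proposition 4.2 for depth four and the given $\delta$. In Proposition 4.1, use the multipliers of $\Phi_*$ and $\pi=\delta$. Then $\lambda_{k+1}t_k=w_k$, so $\pi\lambda_1^2ER_1<1$. By continuity this also holds for some $\pi>\delta$. The worst error probability thus exceeds $\delta$ at every depth $m\ge4$. ■

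## 6. An Application

Let $N$ be a point process on $[0,T]$ with integrable intensity $p$. Assume that it is non-internally correlated (NIC), meaning that counts on disjoint sets are uncorrelated, and that it satisfies Assumption A of de Miranda and Morettin (2006). We use only the following consequence of their Propositions 3.1 and 3.3: for bounded measurable $f$,

$$E\int f\,dN=\int fp\,dt,\qquad \mathrm{Var}\int f\,dN=\int f^2p\,dt. \tag{9}$$

Let $\varphi$ be a fixed measurable function with $|\varphi|\le b$, where $b>0$. Put

$$X=\int\varphi\,dN,\qquad x=\int\varphi p\,dt,\qquad \hat V_k=\int\varphi^{2^k}dN,\qquad V_k=\int\varphi^{2^k}p\,dt.$$

This includes wavelet coefficients and the values of finite wavelet expansions of $p$.

The radius (1) still contains the unknown $V_m$. Replacing $V_m$ by $\hat V_m$ gives worst-case coverage zero. For example, take $\varphi\equiv b$ and a Poisson process of small constant intensity. With probability close to one there are no points, and the resulting interval $\{0\}$ misses $x$.

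Since depth now costs almost nothing, we can let it tend to infinity instead. Let $\tilde L_m$ be (1) with all multipliers equal to $\lambda$ and with $b^{2^m}$ in place of $V_m$. Put $L_\infty=\limsup_m\tilde L_m$. This radius does not involve $p$.

**Theorem 6.1.** *Assume (9) and $\lambda\ge1$. Then*

$$P\{|X-x|>L_\infty\}\le C/\lambda^2,$$

*and $C$ may be replaced by 1 if $\lambda\le10/3$. Moreover,*

$$L_\infty\le\frac{\lambda^2b}{2}+\lambda\sqrt{\hat V_1+\frac{\lambda^2b^2}{4}}. \tag{10}$$

**Proof** If $V_1=0$, then $X=x$ almost surely. Otherwise (9) shows that we have an inferential sequence.

Let $K=\max\{1,\int p\,dt\}$. Then $V_m\le Kb^{2^m}$, and so $L_m\le K^{2^{-m}}\tilde L_m$. Consequently, $|X-x|>L_\infty$ implies $|X-x|>L_m$ for all large $m$. Fatou's lemma and Theorems 4.1 and 4.2 give the probability bounds.

Let $S$ be the positive root of $S^2=\hat V_1+\lambda bS$. We have $S\ge b$ and $\hat V_k\le b^{2^k-2}\hat V_1$. By backward induction, the $k$-th radicand of $\tilde L_m$ is at most $b^{2^k-2}S^2$. Thus $\tilde L_m\le\lambda S$, which is (10). ■

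The empty point pattern shows the size of the gain. At level $1-\delta$, Theorem 6.1 gives the radius $\lambda^2b=Cb/\delta$ there. The same construction based on (2) requires $\sum_k\lambda_k^{-2}\le\delta$. By the weighted arithmetic-geometric mean inequality, $\prod_k(2^k\lambda_k^{-2})^{2^{-k}}\le\delta$. So, however the multipliers are chosen, its radius is

$$b\prod_k\lambda_k^{2^{1-k}}\ge4b/\delta.$$

On the other hand, for $\varphi\equiv b$, every non-randomized radius valid for all NIC processes is at least $b(1/\delta-2)$ at the empty pattern. To see this, let $N$ be empty with probability $1/(n+1)$, and let it otherwise consist of $n+1$ independent uniform points. The total count has mean $n$ and second factorial moment $n^2$, so $N$ is NIC and satisfies (9). Here $x=bn$, and the radius must be at least $bn$ whenever $n+1<1/\delta$.

In the Dow Jones example of de Miranda and Morettin (2006), the Haar estimate without thresholding is a histogram with 64 cells. In units of counts, their band at a cell with $n$ events has radius $3\sqrt n$. Under their NIC assumption, the radius $9/2+3\sqrt{n+9/4}$ covers the expected count of that cell with probability at least $8/9$, whatever the intensity. Its upper endpoint is the Poisson analogue of the score limit of Wilson (1927).

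## 7. Further Comments

The proofs of Theorems 4.1 and 4.2 use the variance conditions only as the inequalities $\mathrm{Var}\,X\le V_1$ and $\mathrm{Var}\,\hat V_k\le V_{k+1}$. These theorems, and the argument of Theorem 6.1, therefore also apply to a finite sum $X=\sum_iY_i$ of pairwise independent variables with $|Y_i|\le b$. One takes $\hat V_k=\sum_iY_i^{2^k}$ and $V_k=E\hat V_k$.

We have not determined the best constant in Theorem 4.1 for $m\ge5$. It is strictly greater than 1 and less than $1.027$. The lower bounds of Sections 4 and 5 concern the class of all inferential sequences, and a particular model may allow shorter intervals. External randomization can also shorten Chebyshev intervals (Ramdas and Manole, 2023), and is not considered here.

## References

de Miranda, J.C.S. (2005). Sure inference analysis. Technical report, IME-USP, São Paulo.

de Miranda, J.C.S. and Morettin, P.A. (2006). On the estimation of the intensity of point processes via wavelets. RT-MAE 2006-06, IME-USP, São Paulo.

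de Miranda, J.C.S. and Morettin, P.A. (2011). Estimation of the intensity of non-homogeneous point processes via wavelets. *Annals of the Institute of Statistical Mathematics*, **63**, 1221–1246.

Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. In *Algorithmic Learning Theory*. Springer.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proceedings of the 22nd Conference on Learning Theory*.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electronic Journal of Statistics*, **4**, 172–238.

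Saw, J.G., Yang, M.C.K. and Mo, T.C. (1984). Chebyshev inequality with estimated mean and variance. *The American Statistician*, **38**, 130–132.

Stellato, B., Van Parys, B.P.G. and Goulart, P.J. (2017). Multivariate Chebyshev inequality with estimated mean and variance. *The American Statistician*, **71**, 123–127.

Vandenberghe, L., Boyd, S. and Comanor, K. (2007). Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, **49**, 52–64.

Wilson, E.B. (1927). Probable inference, the law of succession, and statistical inference. *Journal of the American Statistical Association*, **22**, 209–212.

Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
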